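\documentclass{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\V{\mathbb{V}}
\def\1{\mathbf{1}}
\def\Reg{\mathrm{Regret}}
\def\PS{\pi_{\mathrm{PS}}}
\def\cO{\mathcal{O}}
\def\cQ{\mathcal{Q}}
\def\eps{\epsilon}

\title{Predictive Sampling Is Nearly Bayes-Optimal in Every AR(1) Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive sampling was designed by Liu, Kuang and Van Roy to explore according to how long information stays useful. They left open whether it does so near-optimally. We prove that it does in their Gaussian AR(1) model. On every instance and at every horizon, its regret is within a polylogarithmic factor of the regret of the Bayes-optimal policy. The arms may differ arbitrarily in mean, variance, speed and observation noise. Regret is measured against an oracle that sees all rewards except the current ones, and the same guarantee follows for the usual dynamic regret. Against this oracle, Thompson sampling has no such guarantee, and predictive sampling must lose at least one logarithmic factor. For identically distributed arms the result also holds for foresight regret, and we determine the optimal regret explicitly up to logarithmic factors.
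\end{abstract}

\section{Introduction}

Thompson sampling (TS) \citep{thompson} draws the mean rewards from their posterior and plays the arm with the largest draw. When the means drift, some of the uncertainty behind these draws is not worth resolving, because what is learned expires before it can be used. \citet{lkv} call the relevant property \emph{information durability}. Their algorithm, predictive sampling (PS), draws future rewards in place of current means. They bound its regret in terms of predictive information and implement it exactly for Gaussian AR(1) bandits. They close by asking how durability should be defined, and whether PS exploits it near-optimally.

The natural standard for the second question is the Bayes-optimal policy on the same instance. That policy solves a control problem over $K$ Kalman filters. It can probe an arm when probing is cheap, and it can plan around the free observations that arrive whenever an arm is best. PS does no planning. Moreover, each error of PS forfeits an observation of the best arm, which may cause further errors.

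We show that PS nevertheless meets this standard. Let $r_{\mathrm{PS}}$ and $r^*$ be the regret per step of PS and of the Bayes-optimal policy. There is a universal constant $C$ such that, in every AR(1) bandit and at every horizon,
\begin{equation}\label{eq:intro}
r_{\mathrm{PS}}\le C\,r^*\log^C(2\bar s/r^*).
\end{equation}
Here $\bar s$ is at most the sum of the standard deviations of the arms' mean rewards. When the arms have the same long-run mean, the factor is polylogarithmic in the number of arms and the horizon. No assumption is made on gaps, mixing times or signal-to-noise ratios.

The proof does not identify the optimal policy. It views each arm as competing against a moving threshold, the best value among the other arms. Suppose that PS pulls an arm while unsure which side of the threshold the arm is on. One possibility is that PS recently skipped many free observations of the arm. Those skips cost far more than the present pull, so errors of this kind cannot sustain themselves. The other possibility is that few free observations were available. We then find an event, of comparable probability, on which every policy must either pay for information or err.

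The main contributions are as follows.
\begin{enumerate}
\item We prove \eqref{eq:intro}. We also show that it fails for TS and that the logarithm cannot be removed.
\item We quantify the durability of an AR(1) arm at each resolution, and derive from it instance-wise lower bounds that apply to all policies.
\item For identically distributed arms, we prove \eqref{eq:intro} for the foresight regret of \citet{lkv} and give a formula for the optimal regret.
\end{enumerate}

\textbf{Structure of the paper}\quad Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:motivation} motivates the benchmark. Sections~\ref{sec:model} and~\ref{sec:durability} define the model and durability. Section~\ref{sec:regret} states the theorems and reduces the main one to a sequence of lemmas. The appendix contains the remaining proofs.

\section{Related Work}\label{sec:related}

\paragraph{Information-Theoretic Analysis of Non-Stationary Bandits}
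\citet{lkv}, \citet{minrusso} and \citet{fids} extend the information-ratio method of \citet{rvr16}. Their regret bounds grow with the square root of predictive information or of the entropy of an action sequence. These bounds cover far more environments than ours. They do not compare an algorithm with the best policy on the given instance.

\paragraph{Bandits with Diffusing Means}
\citet{su} study means that follow reflected Brownian motions, and obtain nearly matching bounds when a pull reveals the current mean. \citet{cgb} give upper and lower bounds for a model in which the reward itself is autoregressive. In the model considered here the state is hidden by noise, and each arm has its own mean, scale and speed.

\paragraph{Comparison with the Bayes-Optimal Policy}
\citet{gms} approximate the optimal reward of two-state restless bandits within a factor $2+\eps$. Such a guarantee does not control regret when regret is small. Closest in spirit to our result is the theorem of \citet{sv}, conjectured by \citet{gm}, that TS pulls suboptimal arms at most twice as often as any policy. That theorem counts mistakes regardless of their size, and its arms evolve only when played. Like \citet{rvr14} and \citet{sv}, we start from the exchangeability of a posterior sample and its target. To our knowledge, no instance-wise comparison with the optimal regret was known for a sampling algorithm in general noisy AR(1) bandits.

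\section{Motivation}\label{sec:motivation}

A ratio of regrets depends on the oracle from which regret is measured. The following example guides our choice.

\begin{example}[\bf Two Arms]\label{ex:two}
The rewards of two arms are independent Gaussian AR(1) processes with variance $1$ and lag-one correlation $\gamma$. The long-run mean of arm $1$ exceeds that of arm $2$ by $\Delta>0$.
\end{example}

Take $\Delta=1$ and $\gamma$ small. Little can be predicted, and always pulling arm $1$ is almost optimal. TS pulls arm $2$ nearly a quarter of the time. This is a Gaussian version of the coin example of \citet{lkv}. An oracle that knows the current means hides the failure, since every policy trails that oracle by a constant.

The foresight oracle of \citet{lkv} sees only future rewards, and it exposes the failure. However, the estimates of PS combine past observations with sampled future rewards, so they can fluctuate more than the estimates of this oracle. When $\Delta$ is large, this difference dominates the foresight regret of PS. We therefore use the oracle that sees both past and future rewards. Proposition~\ref{prop:limits} makes these observations precise.

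\section{Models and Definitions}\label{sec:model}

An \emph{AR(1) bandit} has $K\ge2$ independent arms. The mean reward $(\theta_{t,a})_{t\in\mathbb Z}$ of arm $a$ is a Gaussian process with mean $c_a$ and covariance $S_a^2\gamma_a^{|t-t'|}$, where $S_a>0$ and $0<\gamma_a<1$. The reward $R_{t,a}$ equals $\theta_{t,a}$ plus independent $\mathcal N(0,\sigma_a^2)$ noise, with $\sigma_a\ge0$. All parameters are known.

At each time $t\in\{1,\dots,T\}$, a policy $\pi$ uses its history $H_{t-1}$ and independent randomness to select an arm $A_t^\pi$. It then observes only $R_{t,A_t^\pi}$. Rewards at other indices serve only to define oracles and samples. Write
\[
\mu_t=\E[R_t\mid R_{<t}],\qquad \xi_t=\E[R_t\mid R_{>t}],\qquad X_t=\E[R_t\mid R_{<t},R_{>t}].
\]
Let $s_a^2=\V(X_{t,a})$ and $\bar s=\sum_a s_a$. Then $0<s_a\le S_a$.

\begin{definition}[\bf Predictive Sampling \citep{lkv}]
Let $\bar X_t=\E[R_t\mid H_{t-1},R_{>t}]$. PS draws $\hat X_t$ from the law of $\bar X_t$ given $H_{t-1}$, using fresh randomness, and selects $A_t=\arg\max_a\hat X_{t,a}$.
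\end{definition}

\begin{definition}[\bf Regret]
The \emph{two-sided regret} of $\pi$ is
\[
\Reg(T;\pi)=\sum_{t=1}^T\E\big[\max_aX_{t,a}-R_{t,A_t^\pi}\big].
\]
Replacing $X$ by $\xi$ gives the \emph{foresight regret} $\Reg_{\mathrm F}$, and replacing it by $\theta$ gives the \emph{dynamic regret}. We put $r^*=\inf_\pi\Reg(T;\pi)/T$ and $r_{\mathrm{PS}}=\Reg(T;\PS)/T$.
\end{definition}

Every policy satisfies $\E R_{t,A_t^\pi}=\E X_{t,A_t^\pi}=\E\mu_{t,A_t^\pi}$. By time reversal, $\mu_t$ and $\xi_t$ have the same law, so foresight regret is nonnegative. Let $J=\E\max_aX_{t,a}-\E\max_a\xi_{t,a}$, which is nonnegative by Jensen's inequality. Then
\begin{equation}\label{eq:J}
\Reg(T;\pi)=\Reg_{\mathrm F}(T;\pi)+TJ\ge TJ.
\end{equation}

\paragraph{Conventions}
The letters $C$ and $c$ denote positive universal constants that may change from line to line. The parameter $L$ is at least a sufficiently large universal constant $L_0$. We write $x\preceq y$ for $x\le L^Cy$. The standard normal density and distribution function are $\phi$ and $\Phi$.

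When we study one arm $a$, we drop its subscript and apply a common affine map to all rewards so that $c_a=0$ and $s_a=1$. Quantities that carry the subscript $a$ are in the original units. A \emph{time} is an integer in $[1,T]$.

\section{Information Durability}\label{sec:durability}

How long knowledge lasts depends on how precise it must be. Fix an arm, and put
\[
\lambda=1-\gamma,\qquad \beta=\sigma^2/S^2,\qquad \rho=\V(\theta_t\mid R_{<t})/S^2.
\]

\begin{definition}[\bf Durability]
At resolution $\eps\in(0,1]$, the arm has \emph{lifetime} $\ell(\eps)=\eps^2/\lambda$ and \emph{price} $n(\eps)=1+\nu(\eps)$, where $\nu(\eps)=\beta/\eps^2$. Its \emph{durability} is $D(\eps)=\ell(\eps)/n(\eps)$.
\end{definition}

The \emph{window} $P_t(\eps)$ is the set of times in $[t-\ell(\eps),t)$. Part (c) below says that knowing the arm to resolution $\eps$ takes about $n(\eps)$ pulls per window. Thus $D(\eps)$ measures the steps of such knowledge that one pull buys.

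\begin{lemma}\label{lem:arm}
Under any policy, let $u_t=\V(X_t\mid H_{t-1})$.
\begin{enumerate}
\item[(a)] $\E[X_tX_{t'}]\ge0$ and $\E(X_t-X_{t'})^2\le4\lambda|t-t'|$.
\item[(b)] $1\ge u_t\ge\rho/2\ge\lambda/2$.
\item[(c)] If the arm is pulled more than $\nu(\eps)$ times in $P_t(\eps)$, then $u_t\le3\eps^2$. Otherwise $u_t\ge\eps^2/6$.
\item[(d)] If $\rho\le1/2$ and the arm is pulled at most $\beta/L^2$ times in $[t-L/\lambda,t)$, then $u_t\ge1-3/L^2$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:arm}.

\section{Regret Analyses}\label{sec:regret}

\subsection{Near-Optimality of PS}

\begin{theorem}\label{thm:main}
There are universal constants $C$ and $L_0$ such that, for every AR(1) bandit, horizon $T$, policy $\pi$ and $L\ge L_0$,
\begin{equation}\label{eq:main}
\Reg(T;\PS)\le L^C\big(\Reg(T;\pi)+e^{-L}\bar sT\big).
\end{equation}
\end{theorem}

We have $0<r^*\le\bar s$, and taking $L=L_0+\log(\bar s/r^*)$ gives \eqref{eq:intro}. If all $c_a$ are equal, the first step alone costs at least $\max_as_a/\sqrt{2\pi}$. In that case
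\[
r_{\mathrm{PS}}\le C\,r^*\log^C(2KT).
\]
Dynamic regret exceeds two-sided regret by a nonnegative amount that does not depend on the policy, so \eqref{eq:main} holds for dynamic regret too.

The next result, proved in Appendix~\ref{app:limits}, shows that the algorithm, the logarithm and the benchmark all matter.

\begin{proposition}\label{prop:limits}
Consider Example~\ref{ex:two}.
\begin{enumerate}
\item[(a)] If $\Delta=1$, then for every $T$ we have $r^*\le e^{-1/(8\gamma^2)}$, while TS has regret at least $(0.23-2\gamma)T$.
\item[(b)] If $T=1$, $\Delta$ is large, and $\gamma$ is close enough to $1$, then $r_{\mathrm{PS}}\ge r^*\log(\bar s/r^*)$.
\item[(c)] For $T=2$ and fixed $\gamma$, the analogue of \eqref{eq:main} for foresight regret fails as $\Delta\to\infty$.
\end{enumerate}
\end{proposition}

\subsection{From Regret to Contested Pulls}

Fix $T$, $\pi$ and $L$. The \emph{threshold} of arm $a$ is $M_t=\max_{b\ne a}X_{t,b}$. It is measurable with respect to the $\sigma$-field $\cO$ generated by the rewards of the other arms.

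Along the run of PS, let $X_t'=X_t+\hat X_t-\bar X_t$. A pull of $a$ by PS at time $t$ is \emph{contested} if
\[
X_t-L^{-2}\sqrt{u_t}\le M_t\le X_t'+L^{-2}\sqrt{u_t}
\qquad\text{and}\qquad |X_t'-X_t|\le L\sqrt{u_t}.
\]
Let $\mathcal C$ be the expected sum of $\sqrt{u_t}$ over the contested pulls of the arm.

\begin{lemma}\label{lem:reduce}
$\Reg(T;\PS)\le4L^6TJ+2L^4\sum_a\mathcal C_a+e^{-L}\bar sT$.
\end{lemma}

The proof is in Appendix~\ref{app:reduce}.

\subsection{Lower Bounds for General Agents}

We charge contested pulls to a budget $\cQ$ for each arm. Define
\begin{align*}
l_t&=(M_t-X_t)^+\1\{A_t^\pi=a\}+(X_t-M_t)^+\1\{A_t^\pi\ne a\},\\
\cQ&=\sum_{t\le T}\E l_t+\sum_{t<T}\E\big[(X_t-M_t)\1\{M_t<X_t<M_{t+1}\}\big]+Te^{-L}.
\end{align*}
The first sum is the loss of $\pi$ from misjudging this arm. The second records jumps of the threshold over the arm. The three lemmas of this subsection are proved in Appendix~\ref{app:lower}.

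\begin{lemma}\label{lem:budget}
$\sum_a\cQ_a\preceq\Reg(T;\pi)+e^{-L}\bar sT$.
\end{lemma}

An arm is hard to judge when the threshold comes close to it without having been much lower recently. We describe this situation through a random subsample of times.

\begin{definition}[\bf Landing]
The \emph{blocks} at resolution $\eps$ are the intervals $(i\ell(\eps),(i+1)\ell(\eps)]$, $i\in\mathbb Z$. A block may contain no times. The block preceding $W$ is $W^-$. Given $N\ge1$, \emph{mark} each time with probability $1/N$, independently of everything else. For $y\in\frac\eps2\mathbb Z$, the \emph{landing} $F(W,y)$ is the event that
\begin{enumerate}
\item[(i)] some marked $t\in W$ has $M_t\le y+\eps$, and the first such $t$, called the \emph{landing time}, has $M_t\ge y$;
\item[(ii)] every marked $t'\in W^-$ has $M_{t'}\ge y$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:landing}
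Let $\eps\le1/L$, and suppose that $N\le\nu(\eps)/(2L)$ or $N\le2L^8$. Then
\[
N\eps^2\sum_W\sum_{|y|\le3L}\phi(y)\,\P(F(W,y))\preceq\cQ.
\]
\end{lemma}

A second bound covers long stretches in which the threshold stays high. Let $\eps_0=L^{-2}$. Choose a positive multiple $y_0$ of $L^{-7}$, with $y_0\le C\sqrt{\log L}$, such that $X$ stays below $y_0-1$ on any given interval of length $2L/\lambda$ with probability at least $3/4$. This is possible by fact (G1) of Appendix~\ref{app:facts}. Note that $1\preceq\phi(y_0)$.

For a block $B$ at resolution $\eps_0$, let $\tilde B$ be $B$ extended backward by $L/\lambda$. Call $B$ \emph{dry} if at most $\beta/(2L^2)$ times $t\in\tilde B$ have $M_t\le y_0$.

\begin{lemma}\label{lem:dry}
$\sum_B\E\big[\1\{B\text{ is dry}\}\min\{n(\eps_0),\sum_{t\in B}\phi(M_t)\}\big]\preceq\cQ$.
\end{lemma}

\subsection{Regret Bounds for PS}

Lemma~\ref{lem:landing} gives little weight to landings at high levels. We move them down to level $y_0$ by using the structure of the other arms. The function $h(y)=\P(M_t\le y)$ is a product of Gaussian distribution functions, so it is log-concave. Let $\eta=h'(y_0)/h(y_0)$. Call a block \emph{open} if it contains a marked time with $M_t\le y_0$, and \emph{closed} otherwise.

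\begin{lemma}\label{lem:move}
At resolution $\eps=L^{-7}$, for every $N$ and every block $W$,
\begin{enumerate}
\item[(a)] $\P(F(W,y))\le e^{\eta(y-y_0)}\,\P(F(W,y_0))$ for $y\ge y_0$;
\item[(b)] $(1-e^{-\eta\eps})\,\P(W^-\text{ is closed and }W\text{ is open})\le\P(F(W,y_0-\eps))$.
\end{enumerate}
\end{lemma}

Part (a) is useful when $\eta$ is small and part (b) when it is large. Together with the lower bounds, they control the contested pulls. Let
\[
\mathcal R=\sum_t\E[(X_t-M_t)^+\1\{A_t\ne a\}]
\]
be the total margin that PS forgoes by skipping the arm when it is best.

\begin{lemma}\label{lem:contested}
$\mathcal C\le4L^{-5}\mathcal R+L^C\cQ$.
\end{lemma}

These two lemmas are proved in Appendices~\ref{app:move} and~\ref{app:contested}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At each time only the best arm contributes to $\sum_a\mathcal R_a$, and it contributes at most the regret of PS. Hence $\sum_a\mathcal R_a\le\Reg(T;\PS)$. Lemmas~\ref{lem:reduce} and~\ref{lem:contested} give
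\[
(1-8/L)\Reg(T;\PS)\le4L^6TJ+L^C\sum_a\cQ_a+e^{-L}\bar sT.
\]
Now apply \eqref{eq:J} and Lemma~\ref{lem:budget}.
\end{proof}

\subsection{Regret Bounds for Identically Distributed Arms}

For identically distributed arms, the obstacle in Proposition~\ref{prop:limits}(c) disappears and the optimum can be computed.

\begin{theorem}\label{thm:iid}
Suppose that all arms have the same parameters, with $\sigma>0$.
\begin{enumerate}
\item[(a)] Inequality \eqref{eq:main} holds with foresight regret on both sides.
\item[(b)] Let $T\ge1/\lambda$. For both two-sided and foresight regret, the regret per step of PS and that of the Bayes-optimal policy are within a factor $C\log^C(2K/\lambda)$ of
\[
s\cdot\min\Big\{1,\ \sqrt{\lambda\beta}+\frac K{D(1)}\Big\},\qquad\text{where } D(1)=\frac1{\lambda(1+\beta)}.
\]
\end{enumerate}
\end{theorem}

The term $\sqrt{\lambda\beta}$ is the cost of separating nearly tied leaders. The term $K/D(1)$ is the cost of keeping a rough estimate of every arm. The proof is in Appendix~\ref{app:iid}.

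\section{Concluding Remarks}

In AR(1) bandits, planning can reduce the two-sided regret of PS by at most a polylogarithmic factor. We have not optimized the exponent $C$, and our proof gives a large one. The theorem is therefore most informative when the optimal regret is small compared with the scale of the rewards. Proposition~\ref{prop:limits} shows only that the exponent is at least one.

The proof uses independence, Gaussian posteriors and the log-concavity of the threshold's distribution function. It remains open which other environments admit a similar guarantee, and whether another learning target attains it for foresight regret on all AR(1) bandits.

\appendix

\section{Probabilistic Facts}\label{app:facts}

Facts (G1) and (G2) are standard; see \citet{blm}.

\begin{enumerate}
\item[(G1)] Let $Y$ be a centered Gaussian process on the integers of an interval of length $\ell$, with $\E(Y_t-Y_{t'})^2\le4\lambda|t-t'|$. By Dudley's bound, its oscillation $\max Y-\min Y$ has mean at most $C\sqrt{\lambda\ell}$. By Gaussian concentration, the oscillation exceeds its mean by more than $x\sqrt{\lambda\ell}$ with probability at most $e^{-x^2/8}$.

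In particular, $X$ oscillates by more than $L\eps$ on an interval of length $2\ell(\eps)$ with probability at most $e^{-L}$. A union bound over $\lceil2L\rceil$ intervals of length $1/\lambda$ gives the existence of $y_0$.
\item[(G2)] (Harris' inequality.) Bounded nondecreasing functions of independent random variables are nonnegatively correlated.
\item[(G3)] For standard normal $Z$ and $z\ge0$, we have $c\phi(z)/(1+z^2)\le\E(Z-z)^+\le\phi(z)$ and $\Phi(-z)\le2\phi(z)$. On $[-5L,5L]$, the density $\phi$ changes by a bounded factor over any distance $O(1/L)$.
\item[(G4)] Condition on $\cO$, a policy's history and its current action. The law of arm $a$ is then the Gaussian posterior obtained by treating its pull times as fixed. This holds because the action probabilities do not depend on the arm's unobserved values.
\end{enumerate}

\section{Durability: Proof of Lemma~\ref{lem:arm}}\label{app:arm}

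Center the arm but keep its original scale, and write $w^2=\rho S^2$. The innovation of $\theta_t$ is independent of the past, so $\rho\ge1-\gamma^2\ge\lambda$. Past and future rewards are independent given $\theta_t$, so the precision of $\theta_t$ given both is $2/w^2-1/S^2$. Therefore
\begin{equation}\label{eq:two}
X_t=\frac{\mu_t+\xi_t}{2-\rho},\qquad \V(\theta_t-X_t)=\frac{w^2}{2-\rho},\qquad s^2=\frac{2S^2(1-\rho)}{2-\rho}.
\end{equation}

The Kalman recursion is $\mu_{t+1}=\gamma\mu_t+\gamma k(R_t-\mu_t)$, with $k=w^2/(w^2+\sigma^2)$. Thus $\mu_t$ is a nonnegative combination of rewards, and $\mu$ is an AR(1) process with coefficient $\gamma$ and variance $S^2(1-\rho)$. The same holds for $\xi$. Rewards are nonnegatively correlated, so the values of $X$ are too. The triangle inequality gives $\E(X_t-X_{t'})^2\le4s^2(1-\gamma^{|t-t'|})$. This proves (a).

Let $v_t=\V(\theta_t\mid H_{t-1})\in[w^2,S^2]$. Then $u_t=v_t-w^2/(2-\rho)$. The ratio $u_t/v_t$ increases with $v_t$, and evaluating it at the two endpoints gives
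\begin{equation}\label{eq:uv}
\frac{v_t}{2S^2}\le\frac{u_t}{s^2}\le\frac{v_t}{S^2}.
\end{equation}
This proves (b).

Suppose that there are $q$ pulls in $[t-\ell,t)$. If $q\ge1$, estimating $\theta_t$ by the average of these rewards gives $v_t/S^2\le2\lambda\ell+\beta/q$.

For a lower bound, reveal everything before $t-\ell$. The remaining variance of $\theta_t$ is at least $S^2(1-e^{-2\lambda\ell})$. Under this conditioning, each $\theta_{t'}$ with $t-\ell\le t'<t$ has a regression coefficient in $[0,1]$ on $\theta_t$. Reveal also the regression residuals, which are independent of $\theta_t$. Each pull now adds precision at most $1/\sigma^2$. With $0/0=0$, we obtain
\[
S^2/v_t\le(1-e^{-2\lambda\ell})^{-1}+q/\beta.
\]
Taking $\ell=\ell(\eps)$ in both bounds and using \eqref{eq:uv} proves (c). Under the hypotheses of (d), the last display gives $v_t/S^2\ge1-2/L^2$, and \eqref{eq:two} gives $s^2\ge2S^2/3$. Since $s^2-u_t=S^2-v_t$, part (d) follows. \qed

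\section{Contested Pulls: Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

Fix $t$, drop it from the notation, and use the original units. Let $\bar A=\arg\max_a\bar X_a$, and put
\[
g=\max_aX_a-X_A,\qquad \bar g=\max_aX_a-X_{\bar A},\qquad d=\hat X_A-\bar X_A=X_A'-X_A.
\]
We have $\E X_{\bar A}=\E\max_a\bar X_a\ge\E\max_a\xi_a$, so $\E\bar g\le J$. Given the history, $\hat X$ and $\bar X$ are independent and identically distributed. Hence $\E\hat X_A=\E X_{\bar A}$, $\E\bar X_A=\E X_A$ and $\E[d\,\1\{A=\bar A\}]=0$. It follows that
\[
\E g=\E\bar g+\E[d\,\1\{A\ne\bar A\}].
\]

Suppose that $A=a\ne\bar A$, that $0<d\le L\sqrt{u_a}$, and that the pull is not contested. There are two possibilities.
\begin{itemize}
\item If $M_a>X_a'+L^{-2}\sqrt{u_a}$, then $g=M_a-X_a\ge(1+L^{-3})d$.
\item If $M_a<X_a-L^{-2}\sqrt{u_a}$, then $\bar g\ge X_a-M_a\ge L^{-3}d$.
\end{itemize}
Given the history, $\hat X_a-\bar X_a$ is centered Gaussian with variance at most $2u_a$. Outcomes with $d>L\sqrt{u_A}$ therefore contribute at most $C\bar se^{-L^2/4}$. Altogether,
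\[
\E g\le(1+L^3)J+\frac{\E g}{1+L^{-3}}+L\,\E\big[\sqrt{u_A}\,\1\{\text{contested}\}\big]+C\bar se^{-L^2/4}.
\]
Rearrange and sum over $t$. \qed

\section{Lower Bounds: Proofs of Lemmas~\ref{lem:budget}, \ref{lem:landing} and~\ref{lem:dry}}\label{app:lower}

In this appendix, $m_t$, $u_t$ and $p_t$ are the posterior mean, variance and density of $X_t$ under $\pi$. Thus $\E[p_t(y)\mid\cO]=\phi(y)$. Put $z=|M_t-m_t|/\sqrt{u_t}$. By (G4), either decision about the arm has conditional expected loss at least $\sqrt{u_t}\,\E(Z-z)^+$. Also $u_tp_t(M_t)=\sqrt{u_t}\,\phi(z)$. Applying (G3) when $z\le L$, and $\phi(z)\le e^{-L}$ otherwise, gives
\begin{equation}\label{eq:bayes}
\E[u_tp_t(M_t)\mid\cO]\le CL^2\,\E[l_t\mid\cO]+e^{-L}.
\end{equation}
By Lemma~\ref{lem:arm}(b), the left side is at least $\rho\,\phi(M_t)/2$.

\subsection{The Budget}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Summed over arms, each of the two terms of $l_t$ is at most $\max_aX_{t,a}-X_{t,A_t^\pi}$. So the first sums in the budgets total at most $2\Reg(T;\pi)$.

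At time $t$, only the best arm $a$ can contribute to the second sum. If it does, some $b\ne a$ satisfies $X_{t,b}<X_{t,a}<X_{t+1,b}$. Here $X_{t,a}=M_{t,b}$, and the contribution is at most $X_{t+1,b}-X_{t,b}$. In the units of arm $b$, exchangeability of $(X_t,X_{t+1})$ gives, for every $y$,
\begin{align*}
\E[(X_{t+1}-X_t)\1\{X_t<y<X_{t+1}\}]&=\E[(X_{t+1}-X_t)\1\{X_{t+1}>y\}]\\
&=(1-\E[X_tX_{t+1}])\,\phi(y)\le2\lambda\phi(y).
\end{align*}
Take $y=M_{t,b}$, which is independent of arm $b$. Since $\lambda\le\rho$, inequality \eqref{eq:bayes} for arm $b$ bounds the result. Summing over $b$ and $t$ finishes the proof.
\end{proof}

\subsection{Landings}

We first show that a landing can be found by moving backward in time.

\begin{lemma}\label{lem:descent}
Let $b\ge\eps$ and $\eps'\le\eps^2/(6b)$. Suppose that $t$ is marked, that $x\le M_t\le x+b$, and that no marked $t'\in P_t(\eps)$ has $M_{t'}<x$. Then some landing $F(W,y)$ at resolution $\eps'$ occurs, where $W$ contains a time in $[t-\ell(\eps),t]$ and $x-\eps'\le y\le M_t$.
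\end{lemma}

\begin{proof}
Start from $t_0=t$. Given a marked time $t_i$, let $W$ be its block, and let $y$ be the grid point with $y+\eps'/2<M_{t_i}\le y+\eps'$. If $F(W,y)$ occurs, stop. Otherwise some marked $t_{i+1}<t_i$ in $W^-\cup W$ has $M_{t_{i+1}}<y<M_{t_i}-\eps'/2$.

As long as $i\le3b/\eps'$, we have $t-t_i\le2i\ell(\eps')\le\ell(\eps)$. Then $M_{t_i}\ge x$, which forces $i<2b/\eps'$. The interval $[2b/\eps',3b/\eps']$ contains an integer, so the procedure stops before reaching it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:landing}]
Write $\ell,\nu,n,P_t$ for the quantities at resolution $\eps$. The \emph{rank} of $t$ is the number of $t'\in P_t$ with $M_{t'}<M_t-\eps$. None of these times is marked if $t$ is a landing time. Given $\cO$, a time of rank above $NL$ is therefore a landing time with probability at most $e^{-L}/N$. Each time serves at most three levels $y$. Hence times of rank above $NL$ contribute at most $CTe^{-L}$, and we discard them.

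\emph{Step 1: $N=1$ or $N\le\nu/(2L)$.} We prove the bound for the larger range $|y|\le4L$. In both cases $N\le n$, and every remaining landing time has rank at most $\nu/2$. Let
\[
\alpha_t=N\,\P(t\text{ is a remaining landing time for some }|y|\le4L\mid\cO)\in[0,1].
\]
It suffices to prove $\eps^2\sum_t\E[\alpha_t\phi(M_t)]\preceq\cQ$.

Condition on $\cO$ and fix $t$ with $\alpha_t>0$. For a large constant $C_1$, let
\[
E_t=\{M_t-2C_1\eps\le X_{t'}\le M_t-2\eps\text{ for all }t'\in P_t\cup\{t\}\}.
\]
Given $X_t=x$ with $|x|\le5L$, the mean of $X_{t'}-X_t$ is at most $2\eps^2|x|\le10\eps$ in absolute value. Its centered part satisfies (G1). Integrating over $|x-(M_t-C_1\eps)|\le\eps$ shows that $\P(E_t)\ge c\eps\phi(M_t)$.

Let $U_t=\{u_t\ge\eps^2/6\}$. A Gaussian density satisfies
\[
p_t(x)^2=p_t(M_t)\,p_t(2x-M_t)\,e^{(x-M_t)^2/u_t}.
\]
On $U_t$, for $|x-M_t|\le2C_1\eps$, this gives $p_t(x)\le CLp_t(M_t)+(C/L)p_t(2x-M_t)$. Integrate over $x$ and take expectations:
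\[
\P(E_t\cap U_t)\le CL\eps\,\E[\1_{U_t}p_t(M_t)]+(C/L)\,\eps\phi(M_t).
\]
For large $L$ the last term is at most half of the lower bound on $\P(E_t)$. Thus
\begin{equation}\label{eq:split}
\eps^2\phi(M_t)\le CL\,\E[u_tp_t(M_t)]+C\eps\,\P(E_t\setminus U_t).
\end{equation}
The first term is controlled by \eqref{eq:bayes}.

On $E_t\setminus U_t$, Lemma~\ref{lem:arm}(c) shows that $\pi$ pulled the arm more than $\nu$ times in $P_t$. More than $\nu/2$ of these pulls, and hence at least $n/3$, occur at times $t'$ with $M_{t'}\ge M_t-\eps$. Each such pull has $l_{t'}\ge\eps$.

A fixed $t'$ is counted only by times $t\in(t',t'+\ell]$ with $M_t\in[X_{t'},X_{t'}+2C_1\eps]$. These times can be landing times for only a bounded number of pairs $(W,y)$, and each pair has at most one landing time. Their weights $\alpha_t$ therefore sum to at most $CN\le Cn$. Hence
\[
\eps\sum_t\alpha_t\1_{E_t\setminus U_t}\le C\sum_{t'}l_{t'}.
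\]
Multiplying \eqref{eq:split} by $\alpha_t$ and summing completes Step 1.

\emph{Step 2: $N\le2L^8$.} Call $(W,y)$ \emph{occupied} if some $t\in W$ of rank at most $NL$ has $M_t\in[y,y+\eps]$. Since $N\preceq1$, it suffices to bound the expected sum of $\eps^2\phi(y)$ over occupied pairs with $|y|\le3L$. Fix such a pair and such a $t$.

Suppose first that no $t'\in P_t$ has $M_{t'}<M_t-2\eps$. Apply Lemma~\ref{lem:descent} with every time marked, $x=M_t-2\eps$ and $b=2\eps$. This gives a landing at resolution $\eps/12$, within distance $\ell$ of $t$ and at a level within $3\eps$ of $y$. Each such landing serves a bounded number of pairs. Step 1 with $N=1$ bounds their total.

Suppose instead that some $t'\in P_t$ has $M_{t'}<M_t-2\eps$. By the rank bound, the threshold returns to at least $M_t-\eps$ within $NL$ steps, and no later than $t$. Hence, for some $r\in P_t$, the interval $[M_r,M_{r+1}]$ contains a subinterval $I$ of $[M_t-2\eps,M_t-\eps]$ of length $\eps/(NL)$. Then
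\[
\eps^2\phi(y)\preceq\int_I(x-M_r)\phi(x)\,dx.
\]
Each point $(r,x)$ is used by a bounded number of pairs. Since $X_r$ is independent of $\cO$, the expected total of these integrals is at most a constant times the second sum in $\cQ$.
\end{proof}

\subsection{Dry Blocks}

\begin{proof}[Proof of Lemma~\ref{lem:dry}]
If $\rho>1/2$, then \eqref{eq:bayes} already gives $\sum_t\E\phi(M_t)\preceq\cQ$. So assume $\rho\le1/2$. Condition on $\cO$ and fix a dry block $B$. Each time lies in at most $L^5+2$ extended blocks, so it suffices to show
\begin{equation}\label{eq:dry}
\min\Big\{n(\eps_0),\sum_{t\in B}\phi(M_t)\Big\}\preceq\sum_{t\in\tilde B}(\E l_t+e^{-L}).
\end{equation}
Let $U$ be the event that $\pi$ pulls the arm at most $\beta/L^2$ times in $\tilde B$.

Suppose that $\P(U)<1/2$. With probability at least $1/4$, the event $U$ fails and $X\le y_0-1$ throughout $\tilde B$. Then more than $\beta/(2L^2)$ pulls each lose at least $1$. Since $n(\eps_0)=1+\beta L^4$, this proves \eqref{eq:dry}.

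Suppose that $\P(U)\ge1/2$, and fix $t\in B$. On $U$, Lemma~\ref{lem:arm}(d) gives $u_t\ge1-3/L^2$. The successive posterior means of $X_t$ form a martingale starting at $0$. The variance of each increment is known once the action is chosen, and these variances sum to $1-u_t$. Stopping just before their sum would exceed $3/L^2$ gives
\[
\E[m_t^2\,\1\{u_t\ge1-3/L^2\}]\le3/L^2.
\]
So with probability at least $1/4$ we have both $|m_t|\le4/L$ and $u_t\ge1-3/L^2$. On this event $u_tp_t(M_t)\ge c\phi(M_t)$, provided that $|M_t|\le L$. If $|M_t|>L$, then $\phi(M_t)\le e^{-L}$. Now \eqref{eq:bayes} proves \eqref{eq:dry}.
\end{proof}

\section{Moving a Landing: Proof of Lemma~\ref{lem:move}}\label{app:move}

Fix the marks and a marked time $t\in W$. By Lemma~\ref{lem:arm}(a), each other arm can be written as
\begin{equation}\label{eq:regress}
X_{t',b}=\varrho_{t',b}X_{t,b}+Y_{t',b},\qquad 0\le\varrho_{t',b}\le1,
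\end{equation}
with $Y$ independent of $(X_{t,b})_b$. Let $h_b$ be the distribution function of $X_{t,b}$.

(a) We decompose according to the maximizing arm, as in the analysis of Gaussian maxima by \citet{cck}. The density of the event that $M_t=x$ and arm $b$ attains the maximum is $h(x)h_b'(x)/h_b(x)$. The ratio $h_b'/h_b$ is nonincreasing. Put $d=y-y_0$. For $x\ge y_0$, the density at $x+d$ is therefore at most $e^{\eta d}$ times the density at $x$.

Given this event, the deficits $x-X_{t,b'}$ of the remaining arms are independent. They exceed $q$ with probability $h_{b'}(x-q)/h_{b'}(x)$, which is nondecreasing in $x$ by log-concavity. We can thus couple the conditional laws at $x+d$ and at $x$ so that, in passing from the first to the second, no $X_{t,b'}$ falls by more than $d$. Use the same $Y$ in \eqref{eq:regress}. Then no $M_{t'}$ falls by more than $d$.

Apart from the condition on $M_t$, being a landing time imposes only lower bounds on the threshold. So if $t$ is the landing time for $(W,y)$ in the first copy, it is the landing time for $(W,y_0)$ in the second. Integrate over $x\in[y_0,y_0+\eps]$, sum over $b$ and $t$, and average over the marks.

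(b) Let $G_t$ be the event that all marked $t'<t$ in $W^-\cup W$ have $M_{t'}>y_0$. The event in the statement is the disjoint union of $G_t\cap\{M_t\le y_0\}$ over marked $t\in W$. By \eqref{eq:regress}, the conditional probability of $G_t$ is nondecreasing in each $X_{t,b}$. These variables remain independent given $M_t\le y_0$. Harris' inequality and log-concavity give
\[
\P(M_t\ge y_0-\eps\mid G_t,\ M_t\le y_0)\ge1-\frac{h(y_0-\eps)}{h(y_0)}\ge1-e^{-\eta\eps}.
\]
On the resulting event, $t$ is the landing time for $(W,y_0-\eps)$. Sum over $t$ and average over the marks. \qed

\section{Charging Contested Pulls: Proof of Lemma~\ref{lem:contested}}\label{app:contested}

Here $u_t$ is the posterior variance under PS. Let $\eps_j=2^{-j}\eps_0$ for $0\le j\le\lceil3L/2\rceil$. A pull has \emph{class} $0$ if $u_t>3\eps_0^2$, and class $j\ge1$ if $3\eps_j^2<u_t\le12\eps_j^2$. There are at most $2L$ classes. Pulls with no class contribute at most $Te^{-L}$ to $\mathcal C$.

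Fix $j$. Write $\eps=\eps_j$, and let $\ell,\nu,n,P_t$ refer to this resolution. Set
\[
N=L^8n,\qquad \eps'=\eps/L^5.
\]
Lemma~\ref{lem:landing} applies to $(\eps',N)$. Indeed, if $\nu<1$ then $N\le2L^8$, and otherwise $N\le2L^8\nu\le\nu(\eps')/(2L)$.

A class-$j$ pull has $\sqrt{u_t}\le L^2\eps$. By Lemma~\ref{lem:arm}(c), it is preceded by at most $\nu$ pulls in $P_t$. Hence any interval of length $\ell$ contains at most $n$ class-$j$ pulls.

\emph{Step 1: pulls that follow many skips.} Call a contested class-$j$ pull \emph{explained} if at least $N$ times $t'\in P_t$ have $X_{t'}-M_{t'}\ge\eps$. PS skipped the arm at $N/2$ or more of these times. Each skip lies in the windows of at most $n$ class-$j$ pulls. So the expected number of explained pulls is at most $2n\mathcal R/(N\eps)$, and they contribute at most $2L^{-6}\mathcal R$ to $\mathcal C$. Over all classes this is at most $4L^{-5}\mathcal R$.

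\emph{Step 2: the other pulls produce landings.} Let $B$ be a block at resolution $\eps$ that contains a time, and fix one such time $t_B$. Let $Z_B$ count the unexplained contested class-$j$ pulls in $B$. We set $Z_B=0$ if $|X_{t_B}|>L$ or if $X$ oscillates by more than $L\eps$ on $B^-\cup B$. By (G1), this discards at most $2Te^{-L}$ pulls in expectation.

Put $x=X_{t_B}-2L\eps$, which is independent of $\cO$. Put $b=7L\eps$ if $j\ge1$, and $b=2L$ if $j=0$. Every pull counted by $Z_B$ occurs at a time in
\[
G_B=\{t\in B:\ x\le M_t\le x+b,\text{ and fewer than $N$ times $t'\in P_t$ have }M_{t'}<x\}.
\]
Thus $Z_B\le\min\{N,|G_B|\}$.

Now mark times with probability $1/N$. Some element of $G_B$ is marked with probability at least $\frac12\min\{1,|G_B|/N\}$. Let $t$ be the first one. Times with threshold below $x$ lie outside $G_B$. So with conditional probability at least $(1-1/N)^N\ge1/4$, none of those in $P_t$ is marked. Lemma~\ref{lem:descent} then applies, and we obtain
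\begin{equation}\label{eq:Z}
Z_B\le8N\sum_{W}\ \sum_{|y|\le3L}\1\{x-\eps'\le y\le x+b\}\,\P(F(W,y)\mid\cO).
\end{equation}
The landings have resolution $\eps'$, and $W$ ranges over the blocks that meet $B^-\cup B$. Each $W$ appears for at most three blocks $B$.

\emph{Step 3: classes $j\ge1$.} Since $L\eps\le1/L$, fact (G3) shows that the indicator in \eqref{eq:Z} has expectation at most $CL\eps\phi(y)$. Each pull has weight $\sqrt{u_t}\le4\eps$. The total contribution is therefore at most
\[
CLN\eps^2\sum_W\sum_{|y|\le3L}\phi(y)\,\P(F(W,y))\preceq\cQ,
\]
by Lemma~\ref{lem:landing} and $\eps=L^5\eps'$.

\emph{Step 4: class $0$, dry blocks.} Each class-$0$ pull has weight at most $1$. Given $\cO$ and the history, $X_t'=\hat X_t+(X_t-\bar X_t)$ has the same Gaussian law as $X_t$. Both are therefore standard normal given $\cO$. A contested pull requires $X_t\le M_t+L^{-2}$ and $X_t'\ge M_t-L^{-2}$. Its probability given $\cO$ is at most
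\[
\Phi(L^{-2}-|M_t|)\le C\phi(M_t)+e^{-L}.
\]
Also $Z_B\le n$. By Lemma~\ref{lem:dry}, the dry blocks contribute at most $L^C\cQ$.

\emph{Step 5: class $0$, other blocks.} Now $\eps'=L^{-7}$, so Lemma~\ref{lem:landing} reads
\begin{equation}\label{eq:coarse}
N\sum_W\sum_{|y|\le3L}\phi(y)\,\P(F(W,y))\preceq\cQ.
\end{equation}
For $y\le y_0$, the indicator in \eqref{eq:Z} has expectation at most $\Phi(y+3/L)\preceq\phi(y)$. These levels are covered by \eqref{eq:coarse}. For the at most $L^C$ grid levels in $(y_0,3L]$, bound the indicator by $1$ and distinguish two cases.

If $\eta\le1/L$, Lemma~\ref{lem:move}(a) gives $\P(F(W,y))\le e^3\P(F(W,y_0))$. Since $1\preceq\phi(y_0)$, we conclude by \eqref{eq:coarse}.

If $\eta>1/L$, condition on $\cO$ and fix a block $B$ that is not dry. Call a time \emph{low} if $M_t\le y_0$. Let $\mathcal W$ consist of the blocks at resolution $\eps'$ that meet $\tilde B$. There are between $2$ and $L^C$ of them. They contain at least $\max\{1,\beta/(2L^2)\}\ge N/L^C$ low times. Let $W_0\in\mathcal W$ contain the fewest low times.

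The other blocks in $\mathcal W$ contain at least half of the low times. So, independently of $W_0$, at least one of them is open with probability at least $L^{-C}$. For $W$ as in \eqref{eq:Z} and $y>y_0$, the landing $F(W,y)$ requires the block $W^-\in\mathcal W$ to be closed. Hence
\[
\P(F(W,y)\mid\cO)\le\P(W_0\text{ is closed}\mid\cO)\preceq\P(\mathcal W\text{ has both open and closed blocks}\mid\cO).
\]
The last event implies a change of status between two adjacent blocks of $\mathcal W$. Each change is counted for at most $L^C$ triples $(B,W,y)$. Blocks before time $1$ are closed, so at least half of all changes go from closed to open. By Lemma~\ref{lem:move}(b), with $\eta\eps'\ge L^{-8}$, the remaining contribution is at most
\[
L^CN\sum_W\P(W^-\text{ is closed and }W\text{ is open})\preceq N\sum_W\P(F(W,y_0-\eps'))\preceq\cQ.
\]
Summing over the classes completes the proof. \qed

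\section{Identically Distributed Arms: Proof of Theorem~\ref{thm:iid}}\label{app:iid}

Normalize so that $c=0$ and $s=1$. Let $\tau^2=\V(\mu_t)=1-\rho/2$ and $\omega^2=\rho/2$. By \eqref{eq:two}, $\omega^2\le\min\{\tau^2,w^2\}$. Let $\kappa$ be the expected maximum of $K$ independent standard normal variables. Then
\begin{equation}\label{eq:kappa}
J=(1-\tau)\kappa\le\frac{\omega^2\kappa}{2\tau},\qquad \sum_a\E\phi(M_{t,a})=\kappa.
\end{equation}
The second identity follows from $\E[Z\1\{Z>y\}]=\phi(y)$.

(a) Under $\pi$, let $e_a=\V(\mu_{t,a}\mid H_{t-1})=v_{t,a}-w^2$, which is positive. We claim that $e_a+e_b\ge\omega^2/4$ for all $a\ne b$ and all $t$. This holds at $t=1$, where $e_a=\tau^2$.

With $k$ as in Appendix~\ref{app:arm}, put
\[
d=\gamma^2kw^2=(1-\gamma^2)\tau^2,\qquad \alpha=\gamma^2(1-k)^2/(1+k).
\]
Skipping an arm maps $e$ to $\gamma^2e+d$. Pulling it maps $e$ to
\[
\frac{\gamma^2\sigma^4e}{(e+w^2+\sigma^2)(w^2+\sigma^2)}\ge\alpha\min\{e,w^2\}.
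\]
Moreover, $1-\alpha\le1-\gamma^2+3\gamma^2k=d/\tau^2+3d/w^2\le4d/\omega^2$. At least one of the two arms is skipped, so the new sum is at least $\alpha\omega^2/4+d\ge\omega^2/4$. This proves the claim.

Foresight regret equals $\sum_t\E[\max_a\mu_{t,a}-\mu_{t,A_t^\pi}]$, and the derivation of \eqref{eq:bayes} applies with $\mu$ in place of $X$. Let $p_a$ be the posterior density of $\mu_{t,a}$, and let $M_a^\mu=\max_{b\ne a}\mu_{t,b}$. Given the history, the mean of $p_a(M_a^\mu)$ is $\sum_{b\ne a}q_{ab}$, where
\[
q_{ab}=q_{ba}=\int p_a(y)p_b(y)\prod_{i\ne a,b}\P(\mu_{t,i}\le y\mid H_{t-1})\,dy.
\]
The claim and \eqref{eq:kappa} now give
\[
\sum_a\E[e_ap_a(M_a^\mu)]\ge\frac{\omega^2}8\sum_a\E p_a(M_a^\mu)=\frac{\omega^2\kappa}{8\tau}\ge\frac J4.
\]
By \eqref{eq:bayes} and \eqref{eq:J},
\begin{equation}\label{eq:F}
\Reg_{\mathrm F}(T;\pi)\le\Reg(T;\pi)\preceq\Reg_{\mathrm F}(T;\pi)+e^{-L}KT.
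\end{equation}
Combining this with Theorem~\ref{thm:main} proves (a).

(b) Let $r=\min\{1,\sqrt{\lambda\beta}+K\lambda(1+\beta)\}$, so that $r\ge\lambda$. Take $L$ to be a large constant multiple of $\log(2K/\lambda)$. All terms containing $e^{-L}$ can then be absorbed, and $c\le\kappa\preceq1$. By \eqref{eq:F}, it suffices to prove $r_{\mathrm{PS}}\preceq r\preceq r^*$.

The two expressions for $d$ give $\gamma^2\rho^2=(1-\gamma^2)(1-\rho)(\rho+\beta)$. Together with $\rho\ge1-\gamma^2$, this shows that $\rho$ is within a constant factor of $\min\{1,\lambda+\sqrt{\lambda\beta}\}$.

For the upper bound, first note that $r_{\mathrm{PS}}\le2\kappa\preceq1$. Next apply Lemma~\ref{lem:reduce}, where $J\preceq\rho$, and use the classes of Appendix~\ref{app:contested}. Class $0$ contributes at most $2Kn(\eps_0)/\ell(\eps_0)\preceq K\lambda(1+\beta)$ per step.

For $j\ge1$ and $\eps=\eps_j$, fact (G1) lets us assume that all arms oscillate by at most $L\eps$ on a block $B$. A contested class-$j$ pull of $a$ in $B$ then requires $|X_{t_B,a}-M_{t_B,a}|\le7L\eps$. By \eqref{eq:kappa}, the expected number of such arms is at most $CL\eps\kappa+Ke^{-L}$. Each has at most $\min\{n(\eps),|B|\}$ such pulls, where $|B|$ counts times. So the class contributes, per step, at most
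\[
L^C\min\{\eps^2,\ \lambda+\lambda\beta/\eps^2\}\le L^C(\lambda+\sqrt{\lambda\beta}).
\]
This proves $r_{\mathrm{PS}}\preceq r$.

For the lower bound, \eqref{eq:bayes} and \eqref{eq:kappa} give $\rho\preceq r^*$. This suffices if $K\le L^{C_2}$, for any fixed $C_2$.

Suppose that $K>L^{C_2}$. An arm stays above $y_0$ throughout a block at resolution $\eps_0$ with probability at least $\Phi(-y_0-1)-e^{-L}\ge L^{-C}$. Each $\tilde B$ is covered by at most $L^5+2$ blocks. For $C_2$ large, the threshold therefore exceeds $y_0$ throughout $\tilde B$ with probability at least $0.9$.

A union bound gives $\P(\Phi(-M_t)<1/(10K))\le0.1$. By Markov's inequality, with probability at least $0.8$, at least half of the times in $B$ have $\Phi(-M_t)\ge1/(10K)$. On both events, $B$ is dry and $\sum_{t\in B}\phi(M_t)\ge|B|/(40K)$. Finally, $n(\eps_0)\ge|B|\lambda(1+\beta)/2$, because $|B|\le2/\lambda$. Summing Lemma~\ref{lem:dry} over the arms and applying Lemma~\ref{lem:budget} gives $\min\{1,K\lambda(1+\beta)\}\preceq r^*$. \qed

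\section{Limits of the Guarantee: Proof of Proposition~\ref{prop:limits}}\label{app:limits}

In Example~\ref{ex:two}, $\V(\mu_{t,a})=\V(\xi_{t,a})=\gamma^2$ and $s^2=2\gamma^2/(1+\gamma^2)$.

(a) Always pulling arm $1$ has regret $\E(\sqrt2sZ-1)^+\le e^{-1/(8\gamma^2)}$ per step. At every time, TS pulls arm $2$ with probability $\Phi(-1/\sqrt2)>0.23$. Its expected reward is therefore at most
\[
c_1-0.23+\sum_a\E|\mu_{t,a}-c_a|\le c_1-0.23+2\gamma.
\]
The oracle earns at least $c_1$.

(b) For $T=1$, pulling arm $1$ is optimal. Thus $r^*=\E(\sqrt2sZ-\Delta)^+$ and $r_{\mathrm{PS}}-r^*=\Delta\Phi(-\Delta/(\sqrt2\gamma))$. Let $\gamma\to1$ and then $\Delta\to\infty$. We obtain $r_{\mathrm{PS}}/r^*\sim\Delta^2/2$, while $\log(\bar s/r^*)\sim\Delta^2/4$.

(c) Always pulling arm $1$ has foresight regret at most $2e^{-\Delta^2/(4\gamma^2)}$. Consider PS at time $2$. Whichever arm was pulled first, the difference of posterior means is $\mathcal N(\Delta,\gamma^2)$. The difference of samples is this variable plus independent centered Gaussian noise, and it has total variance $V=s^2+\gamma^2>2\gamma^2$. With $z=\Delta/\sqrt V$, the expected reward of PS at time $2$ falls short of $c_1$ by
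\[
\Delta\Phi(-z)-\frac{\gamma^2}{\sqrt V}\phi(z)\sim\frac{s^2}{\sqrt V}\phi(z).
\]
Its foresight regret is thus at least of order $e^{-\Delta^2/(2V)}$. For large $\Delta$, this contradicts the analogue of \eqref{eq:main} with $L=\Delta^2/(4\gamma^2)$. \qed

\end{document}
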